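\documentclass[10pt]{article}
\usepackage[papersize={19cm,25cm},body={15cm,21cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mat}{Mat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cone}{cone}
\newcommand{\M}{\breve{\mathbf M}}
\newcommand{\W}{\breve{\mathbf W}}
\newcommand{\bH}{\mathbf H}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{One Polarized Band Replaces Pure Pixels:\\ A Sharp Uniqueness Threshold and a Convex Algorithm\\ for Quaternion Nonnegative Matrix Factorization}
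\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polarization is expected to remove the ambiguity of blind unmixing, but for more than two sources the guarantees for quaternion nonnegative matrix factorization (QNMF) have relied on pure pixels or on the intensities alone. In this paper, we prove that a single band in which the sources are fully polarized, in distinct states, can replace the pure pixels for any number $r$ of sources. Suppose that the data cover the mixtures in which source $j$ has share at most $\gamma_j$. Pure pixels correspond to $\sum_j\gamma_j=r$. We show that $\sum_j\gamma_j>2$ already makes the QNMF unique, without any regularization, and that the constant $2$ is optimal for every configuration of states. For $d$-channel coherency matrices we find the exact threshold, which is a matroid inequality. Both results come from a geometric condition that can hold where minimum-volume unmixing fails. Under this condition, a convex program followed by rounding recovers the factors in time polynomial in the data size and the inverse accuracy, with error linear in the noise.
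\end{abstract}

\section{Introduction}

Polarization distinguishes materials that look alike in intensity. A spectro-polarimetric camera records it through four Stokes parameters at each band and pixel. These parameters add under incoherent superposition, and they lie in a second-order cone. Flamant, Miron and Brie \cite{FMB} wrote them as quaternions and modeled blind unmixing by quaternion nonnegative matrix factorization (QNMF), $\M=\W\bH$, with admissible Stokes vectors in $\W$ and nonnegative activations in $\bH$.

The main promise of this model is uniqueness. An ordinary nonnegative matrix factorization (NMF) with strictly positive spectra is never unique, whereas a bright source lies on the boundary of the Stokes cone if it is fully polarized. Reference \cite{FMB} proves that this gives uniqueness for two sources with pure pixels. For more sources it gives a necessary condition, notes that uniqueness is inherited from the NMF of the intensities, and conjectures that sufficient conditions like the two-source one exist. Pan and Ng \cite{PN} handled any number of sources by imposing separability: every source has a pure pixel. They proved that the sources are unique among separable factorizations and recovered them by a quaternion successive projection algorithm. They left noisy data for future work. Neither paper determines when the Stokes constraint itself identifies three or more sources, or whether pure pixels are needed.

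For real NMF, the standard replacement for pure pixels is the sufficiently scattered condition (SSC), which requires the normalized activations to enclose the ball inscribed in the unit simplex. It gives uniqueness when both factors satisfy it \cite{HSS}, or when one selects the factorization of minimum volume \cite{Fu,Lin15}. The global volume minimizer is stable under noise \cite{BGS}. Other approaches use facets \cite{GZ} or inscribed ellipsoids \cite{Lin18}, and \cite{DLW} gives a scattering condition adapted to the mixing matrix for a regularized model. If algebraic equations are imposed on the sources, generic uniqueness can be studied as in \cite{DD}. None of these results uses the Stokes cone. In our uniqueness theorems, a competing factorization is subject only to the Stokes and nonnegativity constraints.

\subsection{Contributions and outline of this paper}

1) We prove that a QNMF with one fully polarized band is unique when the cone of the activations contains a certain ellipsoid of dimension at most three, with room to spare (Theorem \ref{thm:unique}). The other bands need only supply the rank. A weaker form of the condition is necessary (Proposition \ref{prop:nec}).

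2) We determine exactly how mixed the data may be (Theorem \ref{thm:threshold}). For Stokes data, the purity levels guarantee uniqueness if and only if their sum exceeds two. Thus no source needs a share much above $2/r$ in any pixel. For $d$ channels and states in general position, the level is $d/((d-1)r)$. We also treat sources that are fully polarized in different bands, and partially polarized sources.

3) Under the hypothesis of Theorem \ref{thm:unique}, we recover both factors by convex programming and rounding, with error linear in the noise (Theorem \ref{thm:alg}). The running time is polynomial even when $r$ grows.

The certificate in Theorem \ref{thm:unique} is modeled on entanglement witnesses, whose zero sets can force a decomposition to be unique; see \cite{HK}. For QNMF, it plays the role of the stress matrix that Krone and Kubjas \cite{KK} proposed to look for in NMF. To construct it, we use the scaling of Barthe \cite{Barthe} and Forster \cite{Forster}.

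Section 2 contains the preliminaries. Section 3 proves the uniqueness results, and Section 4 gives the algorithm. Section 5 presents examples, and Section 6 concludes.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$, $\one$ for the all-ones vector, $e_j$ for the coordinate vectors, and $x(S)=\sum_{j\in S}x_j$. The cone generated by the columns $h_1,\dots,h_n$ of $\bH$ is $\cone(\bH)$, and the dual of a cone $C$ is $C^*$. For Hermitian matrices, $\preceq$ is the semidefinite order and $\|\cdot\|$ is the operator norm.

\subsection{Quaternions and Stokes parameters}

We identify a quaternion $\breve q=S_0+\mathtt iS_1+\mathtt jS_2+\mathtt kS_3$ with its coherency matrix
\[
J=\frac12\begin{pmatrix}S_0+S_2&S_3+\mathtt iS_1\\S_3-\mathtt iS_1&S_0-S_2\end{pmatrix},
\]
whose eigenvalues are $(S_0\pm|\mathrm{Im}\,\breve q|)/2$. The Stokes cone $\mathbb H_S=\{\breve q:|\mathrm{Im}\,\breve q|\le S_0\}$ becomes the cone $J\succeq0$, and the intensity is $\tr J$. A nonzero entry is \emph{fully polarized} if $J=uu^*$. Its \emph{state} is then the line $\C u$, or equivalently the point $\mathrm{Im}\,\breve q/S_0$ of the Poincar\'e sphere. The real matrix $\mat(\M)$ is obtained by replacing each entry of $\M$ with the column of its four coordinates.

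Everything below also applies to arrays whose entries are $d\times d$ positive semidefinite matrices, $d\ge2$, unless we specify $d=2$. The case $d=3$ occurs in radar polarimetry. For $d>2$ we keep the same notation, and $\mat$ uses coordinates in a Frobenius-orthonormal basis. In all cases, $\|J\|$ is at most the Euclidean norm of the coordinates of $J$.

\subsection{Quaternion nonnegative matrix factorization}

A QNMF is a factorization $\M=\W\bH$ with $\W\in\mathbb H_S^{m\times r}$ and $\bH\in\R_+^{r\times n}$. The rows of $\W$ are the \emph{bands} and its columns are the \emph{sources}. We assume throughout that $\rank\mat(\M)=r\ge2$. The QNMF is \emph{unique} if every QNMF of $\M$ with $r$ sources differs from it only by permutation and positive scaling.

If $\M=\W'\bH'$ has $r$ sources, then $\bH'$ and $\bH$ have the same row space. Hence, for an invertible matrix $Y=(y_{kj})$ with rows $y_k^T$,
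\begin{equation}\label{eq:Y}
\bH'=Y\bH,\qquad \W=\W'Y,\qquad y_k\in\cone(\bH)^*.
\end{equation}
Uniqueness means that every such $y_k$ is a positive multiple of a coordinate vector.

\subsection{A scaling lemma}

For nonzero $u_1,\dots,u_r\in\C^d$, let $\rk(S)$ be the dimension of the span of $\{u_j:j\in S\}$. The following is a form of the Barthe--Forster theorem \cite{Barthe,Forster}. We include its short proof.

\begin{lemma}\label{lem:scale}
Let $c_1,\dots,c_r>0$. In each of the following cases there are $\tau_j>0$ such that $\tau_ju_j^*Z^{-1}u_j=c_j$ for all $j$.
\begin{itemize}
\item[(a)] $Z=\sum_l\tau_lu_lu_l^*$, provided that $c([r])=\rk([r])=d$ and $c(S)<\rk(S)$ for all nonempty proper subsets $S$.
\item[(b)] $Z=I+\sum_l\tau_lu_lu_l^*$, provided that $c(S)<\rk(S)$ for all nonempty $S$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\tau_j=e^{\xi_j}$. By the Cauchy--Binet formula, $\det Z=\sum_S\alpha_Se^{\xi(S)}$ with $\alpha_S>0$. Here $S$ runs over the bases in case (a), and over all independent sets in case (b). By Edmonds' theorem \cite{Edmonds}, the convex hull of their indicator vectors is
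\[
\{x\ge0:\ x(S)\le\rk(S)\text{ for all }S\},
\]
with the extra equation $x([r])=d$ in case (a). The point $c$ lies in the relative interior of this polytope. Therefore $\log\det Z-c^T\xi$ is constant in directions orthogonal to the polytope, and tends to infinity on the subspace parallel to it. It attains a minimum, where its partial derivatives $\tau_ju_j^*Z^{-1}u_j-c_j$ vanish.
\end{proof}

\section{Definition and Properties}

We first give the assumption on the sources. The distinguished band is numbered first, and its entries are denoted by $J_1,\dots,J_r$.

\begin{defn}
The first band is \emph{polarized} if $J_j=u_ju_j^*$ for all $j$, where any two of the vectors $u_j$ are linearly independent.
\end{defn}

\subsection{Uniqueness from one band}

Call $x\in\R_+^r$ an \emph{inner point} if all nonnegative vectors sufficiently close to $x$ belong to $\cone(\bH)$. An inner point may have zero coordinates. If $\bH$ is separable, every nonnegative vector is inner.

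\begin{defn}\label{def:analyzer}
\emph{Analyzers} for a polarized band are matrices $B_1,\dots,B_r\succeq0$ with $\ker B_j=\C u_j$. Their \emph{transmission vector} at $v\in\C^d$ is
\[
T(v)=(v^*B_1v,\dots,v^*B_rv)^T.
\]
The \emph{analyzer condition} holds if there are analyzers for which $T(v)$ is an inner point for every $v\ne0$.
\end{defn}

For $d=2$, $B_j$ is a multiple of the polarizer that extinguishes source $j$. Let $p_j$ and $p$ be the points of the Poincar\'e sphere that represent $u_j$ and a unit vector $v$. Malus' law gives $T_j(v)=a_j(1-p_j^Tp)$, where the weights $a_j>0$ may be chosen freely. These vectors form an ellipsoid in an affine space of dimension at most three, however large $r$ is. The analyzers appear only in the proofs; no additional measurement is made.

\begin{lemma}\label{lem:contact}
Let $x$ be an inner point and let $y\in\cone(\bH)^*$ satisfy $y^Tx=0$. Then $y\ge0$, and $y_j=0$ whenever $x_j>0$.
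\end{lemma}
\begin{proof}
For small $\kappa>0$ we have $0\le y^T(x+\kappa e_j)=\kappa y_j$. Thus all terms of $y^Tx$ are nonnegative, so they all vanish.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:unique}
If the first band is polarized and the analyzer condition holds, then the QNMF is unique.
\end{theorem}
\begin{proof}
Take another QNMF, with first band $J'_1,\dots,J'_r$. Write $J'_k=\sum_\alpha v_{k\alpha}v_{k\alpha}^*$ with nonzero vectors, the sum being empty if $J_k'=0$. By \eqref{eq:Y}, $J_j=\sum_ky_{kj}J'_k$. Since $B_jJ_j=0$,
\begin{equation}\label{eq:trace}
0=\sum_j\tr(B_jJ_j)=\sum_{k,\alpha}y_k^TT(v_{k\alpha}).
\end{equation}
Each term on the right is nonnegative, so each is zero. For $v\ne0$, the vector $T(v)$ has at most one zero coordinate, because the states are distinct. By Lemma \ref{lem:contact} and the invertibility of $Y$, the row $y_k$ is a positive multiple of a coordinate vector whenever $J'_k\ne0$.

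Since $J_j\ne0$ for every $j$, all $r$ coordinate vectors occur in this way. They account for all $r$ rows of $Y$.
\end{proof}

In particular, a separable factorization with a polarized band is unique among all QNMFs, not only among separable ones.

The next proposition shows that a condition of this form is unavoidable. Its first part adapts the infinitesimal argument of \cite{KK}. Call $B_1,\dots,B_r\succeq0$ \emph{weak analyzers} if they are not all zero and $B_ju_j=0$ for all $j$.

\begin{proposition}[Necessity]\label{prop:nec}
Let the first band be polarized.
\begin{itemize}
\item[(a)] If the QNMF is unique and all entries in the other bands are positive definite, then some weak analyzers satisfy $T(u_k)\in\cone(\bH)$ for all $k\in[r]$.
\item[(b)] If no weak analyzers satisfy $T(v)\in\cone(\bH)$ for all $v$, then $\M$ has a QNMF with additional sources in which every $J_j$ is replaced by a positive definite matrix. All its activations lie in the row space of $\bH$.
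\end{itemize}
\end{proposition}
\begin{proof}
Consider any family of pairs $(v,C)$, where $v\in\C^d$ and $C\subseteq\R^r$ is a closed convex cone. Take finitely many pairs $(v_k,C_k)$ and vectors $y_k\in C_k^*$, and put $D_j=\sum_ky_{kj}v_kv_k^*$. The tuples of forms $(D_j|_{u_j^\perp})_{j\in[r]}$ obtained in this way make up a convex cone.

Suppose this cone misses the open cone of negative definite tuples. Separation then gives weak analyzers with $\sum_j\tr(B_jD_j)\ge0$ for all choices. This says that $y^TT(v)\ge0$ for all $y\in C^*$, so $T(v)\in C$ for every pair. Consequently, if no such weak analyzers exist, we can make every $D_j$ negative definite on $u_j^\perp$. By a Schur complement, $J_j-\kappa D_j+O(\kappa^2)\succ0$ for small $\kappa>0$.

For (a), use the pairs $(u_k,C_k)$, where $C_k$ is generated by the columns of $\bH$ whose $k$th entry is zero. If the conclusion fails, let $G$ have the resulting rows $y_k^T$. For small $\kappa>0$ we have $(I+\kappa G)\bH\ge0$, and all entries of $\W(I+\kappa G)^{-1}$ are positive definite. This contradicts uniqueness.

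For (b), use all pairs $(v,\cone(\bH))$. Replace $J_j$ by $J_j-\kappa D_j$. Add sources that equal $\kappa v_kv_k^*$ in the first band and zero elsewhere, with activations $y_k^T\bH\ge0$. The product is unchanged.
\end{proof}

\subsection{The exact purity threshold}

We now express the analyzer condition through the shares that the sources reach.

\begin{defn}
Let $\gamma\in(0,1]^r$ and $\Gamma=\sum_j\gamma_j$. The matrix $\bH$ has \emph{purity} $\gamma$ if $\cone(\bH)$ contains
\[
\mathcal P_\gamma=\{x\ge0:\ x_j\le\gamma_j\one^Tx\text{ for all }j\}.
\]
\end{defn}

Separability is the case $\gamma=\one$. Although $\mathcal P_\gamma$ can have exponentially many extreme rays, $r(r-1)$ pixels are enough to cover it.

\begin{proposition}\label{prop:pairs}
Suppose that for every ordered pair $j\ne l$, some nonzero column $h$ of $\bH$ is supported in $\{j,l\}$ and satisfies $h_j\ge\gamma_j\one^Th$. Then $\bH$ has purity $\gamma$.
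\end{proposition}
\begin{proof}
Let $y\in\cone(\bH)^*$ and $x\in\mathcal P_\gamma$. We show that $y^Tx\ge0$. This is clear if $y\ge0$. Otherwise, scale $y$ so that some $y_j=-1$. The given columns force $\gamma_j<1$ and $y_l\ge\gamma_j/(1-\gamma_j)$ for all $l\ne j$. Hence $y^Tx\ge(\gamma_j\one^Tx-x_j)/(1-\gamma_j)\ge0$.
\end{proof}

In the next theorem we assume that $\Gamma-\gamma_j>1$ for all $j$. This says that each source can be absent: $\mathcal P_\gamma$ meets each coordinate hyperplane in a set of dimension $r-1$.

\begin{theorem}[Threshold]\label{thm:threshold}
Let $u_1,\dots,u_r\in\C^d$ be pairwise linearly independent, and let $\Gamma-\gamma_j>1$ for all $j$. The following are equivalent.
\begin{itemize}
\item[(a)] Every QNMF whose first band is polarized with states $\C u_1,\dots,\C u_r$, and whose activation matrix has purity $\gamma$, is unique.
\item[(b)] $\gamma(S)<(\Gamma-1)\rk(S)$ for every nonempty $S\subseteq[r]$.
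\end{itemize}
Moreover, (b) implies the analyzer condition for each of these factorizations.
\end{theorem}
\begin{proof}
(b)$\Rightarrow$(a). Apply Lemma \ref{lem:scale}(b) with $c=\gamma/(\Gamma-1)$, and put $Q=Z^{-1}$. The matrices
\[
B_j=\gamma_j\Big(Q-\frac{Qu_ju_j^*Q}{u_j^*Qu_j}\Big)
\]
are analyzers, and $B_j\preceq\gamma_jQ$. Since $\gamma_j/(u_j^*Qu_j)=(\Gamma-1)\tau_j$,
\[
\sum_jB_j=\Gamma Q-(\Gamma-1)Q(Z-I)Q=Q+(\Gamma-1)Q^2\succ Q.
\]
It follows that
\begin{equation}\label{eq:strict}
T_j(v)<\gamma_j\one^TT(v)\qquad\text{for all }j\text{ and all }v\ne0.
\end{equation}
Every nonnegative vector near $T(v)$ therefore lies in $\mathcal P_\gamma$. The analyzer condition holds, and Theorem \ref{thm:unique} applies.

(a)$\Rightarrow$(b). Suppose that (b) fails. Let $\mu\ge\Gamma-1$ be the maximum of $\gamma(S)/\rk(S)$, and let $S$ be an inclusion-minimal maximizer. It is not a singleton, because $\gamma_j<\Gamma-1$. Thus $\rho=\rk(S)\ge2$.

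Put $c_j=\gamma_j/\mu$ for $j\in S$, so that $c(S)=\rho$. By minimality, Lemma \ref{lem:scale}(a) applies to the vectors indexed by $S$, within their span. Set $J_j=(\tau_j/c_j)u_ju_j^*$ for $j\in S$. On that span, the rank-one matrix $Z^{-1/2}J_jZ^{-1/2}$ has trace one. Hence
\begin{equation}\label{eq:frame}
J_j\preceq Z=\sum_{l\in S}c_lJ_l\qquad(j\in S).
\end{equation}
Set $J_j=u_ju_j^*$ for $j\notin S$. Complete $\W$ with $r$ further bands, the $i$th of which has entry $2I$ in column $i$ and $I$ in the other columns. Then $\mat(\W)$ has rank $r$. Let the columns of $\bH$ generate $\mathcal P_\gamma$. This cone has full dimension since $\Gamma>1$, so $\bH$ also has rank $r$.

Let $V$ be block diagonal, equal to $c\one^T-I$ on $S$ and to the identity elsewhere. On $S$, its inverse is $c\one^T/(\rho-1)-I$. We claim that $\M=(\W V)(V^{-1}\bH)$ is a QNMF.

For $j\in S$, the first entry in column $j$ of $\W V$ is $Z-J_j\succeq0$, by \eqref{eq:frame}. Its other entries are multiples of $I$ with coefficient at least $\rho-2\ge0$. Next, let $x\in\mathcal P_\gamma$ with $\one^Tx=1$. Then
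\[
x(S)\ge1-(\Gamma-\gamma(S))=\mu\rho-(\Gamma-1)\ge\mu(\rho-1).
\]
So for $j\in S$,
\[
(V^{-1}x)_j=\frac{c_j\,x(S)}{\rho-1}-x_j\ge\gamma_j-x_j\ge0.
\]
The sources and activations outside $S$ are unchanged, which proves the claim. Since $c_j<1$, the matrix $V$ has negative entries. The two factorizations are therefore inequivalent.
\end{proof}

\begin{corollary}\label{cor:two}
Let $d=2$. A QNMF with a polarized band and purity $\gamma$ is unique whenever
\[
\gamma_1+\dots+\gamma_r>2.
\]
If $1+\max_j\gamma_j<\Gamma\le2$, then every choice of distinct states occurs in a non-unique QNMF of purity $\gamma$.
\end{corollary}
\begin{proof}
If $\Gamma>2$, then $\gamma_j\le1<\Gamma-1$. So in both cases Theorem \ref{thm:threshold} applies and singletons satisfy (b). All larger sets have rank two, and (b) reduces to $\Gamma<2(\Gamma-1)$.
\end{proof}

For general $d\le r$, suppose that any $d$ of the $u_j$ are independent and that all $\gamma_j$ equal $\gamma_0$. Then (b) reads $\gamma_0>d/((d-1)r)$.

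\begin{remark}
At $d=2$ and $\Gamma=2$, knowing the hypotheses in advance does not help. In the construction above, $V=\gamma\one^T-I$ is an involution that preserves $\mathcal P_\gamma$. The matrices $Z-J_j$ have the distinct kernels $\C Z^{-1}u_j$. Thus both factorizations have a polarized band and purity $\gamma$, and no method can tell which one produced the data.
\end{remark}

\subsection{Sources without a common polarized band}

Let $d=2$ in this subsection. We first allow the sources to be fully polarized in different bands. Let $F_i$ be the set of sources that are fully polarized in band $i$. Call the band \emph{informative} if their states are distinct and $\gamma(F_i)>2$.

\begin{theorem}\label{thm:bands}
Let $\bH$ have purity $\gamma$. The QNMF is unique if both of the following hold.
\begin{itemize}
\item[(a)] The rows of $\mat(\W)$ that belong to informative bands have rank $r$.
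\item[(b)] For each $j$, the only $x\in\R^r$ with $(\W x)_i\in\R\,\breve w_{ij}$ for all $i$ such that $j\in F_i$ are the multiples of $e_j$.
\end{itemize}
\end{theorem}
\begin{proof}
Take another QNMF as in \eqref{eq:Y}, and fix an informative band $i$. Construct analyzers for the sources in $F_i$ as in Theorem \ref{thm:threshold}, with $\gamma(F_i)$ in place of $\Gamma$. Set $B_j=0$ for $j\notin F_i$. Then \eqref{eq:strict} holds for all $j$, and \eqref{eq:trace} holds for band $i$. Lemma \ref{lem:contact} gives $y_k\ge0$ whenever $\breve w'_{ik}\ne0$. By (a), every column of $\W'=\W Y^{-1}$ is nonzero in some informative band. Thus $Y\ge0$.

Given $j$, choose $k$ with $y_{kj}>0$. In every band, $0\preceq y_{kj}\breve w'_{ik}\preceq\breve w_{ij}$. If $j\in F_i$, the upper bound has rank one, so $\breve w'_{ik}\in\R\,\breve w_{ij}$. By (b), column $k$ of $Y^{-1}$ is a multiple of $e_j$. This holds for every $j$, so $Y$ is a permutation matrix with positive scaling.
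\end{proof}

\begin{remark}
Fix the sets $F_i$, and let the remaining entries be positive definite. Suppose that at least $r/4$ bands have $\gamma(F_i)>2$, and that each source is fully polarized in at least $(r-1)/3$ bands. Then (a) and (b) hold for almost every $\W$. Indeed, each column varies independently in a connected analytic manifold that spans $\R^{4m}$, so it almost surely avoids any given proper subspace. Each informative band supplies four coordinates in (a), and each band with $j\in F_i$ supplies three equations in (b).
\end{remark}

If all entries of a source are positive definite, the QNMF is not unique: a small multiple of another source can be subtracted from it. The same certificate then yields a selection rule. Write $b_j\in\R^3$ for the imaginary part of $\breve w_{1j}$, and define the \emph{polarized power} of a factorization as $\sum_j\|b_j\|_2\,(\bH\one)_j$.

\begin{proposition}[Least polarized power]\label{prop:partial}
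Suppose that the $b_j$ are nonzero and have distinct directions $p_j=b_j/\|b_j\|_2$. Put $a=\bH\one$. Assume that $x(p)=(a_j(1-p_j^Tp))_{j\in[r]}$ is an inner point for every unit vector $p\in\R^3$. Then, up to permutation and scaling, $\W\bH$ is the only QNMF of $\M$ with $r$ sources that has least polarized power.
\end{proposition}
\begin{proof}
For another QNMF, \eqref{eq:Y} gives $b_j=\sum_ky_{kj}b'_k$ and $y_k^Ta=(\bH'\one)_k$. Therefore
\[
\sum_k\|b_k'\|_2(\bH'\one)_k-\sum_j\|b_j\|_2\,a_j
=\sum_{k:\,b'_k\ne0}\|b'_k\|_2\;y_k^Tx\big(b'_k/\|b'_k\|_2\big)\ge0.
\]
Each $x(p)$ has at most one zero coordinate. In the case of equality, Lemma \ref{lem:contact} shows that $y_k$ is a positive multiple of a coordinate vector whenever $b'_k\ne0$. Since every $b_j$ is nonzero, all $r$ coordinate vectors occur.
\end{proof}

\section{Algorithms}

The proof of Theorem \ref{thm:unique} shows that positivity alone forces each activation visible in the polarized band to be a true one. The number of terms is used only at the end. We may therefore allow one term for every polarization state, provided that its activation is a linear function of the data. This makes the problem convex. Convexification by an unbounded dictionary is a known idea \cite{BMP}. It is tractable here because the states form a sphere whose dimension does not depend on $r$.

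\subsection{A convex program on the Poincar\'e sphere}

Put $A=\mat(\W)$. We observe
\[
x_t=Ah_t+\nu_t,\qquad\|\nu_t\|_2\le\epsilon,\qquad t\in[n].
\]
Let $J(x)$ be the Hermitian matrix in the first band of a data vector $x$, so that $\|J(x)\|\le\|x\|_2$. Choose unit vectors $v_1,\dots,v_N$ such that every rank-one orthogonal projector is within $\epsilon$ of some $P_k=v_kv_k^*$. For fixed $d$, a grid gives $N=O(\epsilon^{-2(d-1)})$. With real vectors $f_k$ and scalars $z_k$ as variables, consider
\begin{equation}\label{eq:program}
\begin{aligned}
\min\quad&\textstyle\sum_kz_k\\
\text{subject to}\quad&\|f_k\|_2\le z_k,\qquad f_k^Tx_t+\epsilon z_k\ge0&&\text{for all }k,t,\\
&\textstyle\big\|J(x_t)-\sum_k(f_k^Tx_t)P_k\big\|\le\epsilon\big(2+\sum_kz_k\big)&&\text{for all }t.
\end{aligned}
\end{equation}

To round the solution we use the weighted $r$-median problem. Given weighted points in a metric space, it asks for $r$ of them that minimize the weighted sum of distances to the nearest chosen point. The polynomial-time algorithm of \cite{CGTS} solves it within a factor $20/3<7$.

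\begin{algorithm}[H]
\caption{Unmixing from one polarized band}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $x_1,\dots,x_n$, number of sources $r$, noise bound $\epsilon>0$.
\ENSURE Estimates $\widehat{\mathbf W}$ and $\widehat\bH$.
\STATE Find a feasible point of \eqref{eq:program} whose value is within $1$ of the minimum.
\STATE Form the rows $g_k=(f_k^Tx_t+\epsilon z_k)_{t\in[n]}$ and the weights $\omega_k=\|g_k\|_\infty$.
\STATE Apply the $r$-median algorithm in the $\ell_\infty$ metric to the points $g_k/\omega_k$ with $\omega_k>0$. Let the chosen points be the rows of $\widehat\bH$.
\STATE Minimize $\max_t\|x_t-\mat(\widehat{\mathbf W})\hat h_t\|_2$ over $\widehat{\mathbf W}\in\mathbb H_S^{m\times r}$, to within $\epsilon$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and robustness}

We measure the room in the analyzer condition as follows.

\begin{defn}
A QNMF with a polarized band has \emph{margin} $\delta>0$ if there are analyzers with $\sum_j\tr B_j=1$ such that:
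\begin{itemize}
\item[(i)] $B_j+B_l\succeq2\delta I$ for all $j\ne l$;
\item[(ii)] every $x\ge0$ with $\|x-T(v)\|_\infty\le\delta$ for some unit vector $v$ lies in $\cone(\bH)$.
\end{itemize}
\end{defn}

By compactness, the analyzer condition is equivalent to having a positive margin. Taking traces in (i) gives $d\delta\le1/2$. Proposition \ref{prop:margin} below gives an explicit margin above the purity threshold.

\begin{theorem}[Recovery]\label{thm:alg}
Suppose that the columns of $\bH$ sum to one, and that $A$ has columns of norm at most one and least singular value $\sigma>0$. Let the first band be polarized, with $\tr J_j\ge s>0$ for all $j$, and let the margin be $\delta$. Let $\Lambda$ be the diagonal matrix of the row maxima of $\bH$. If
\[
\zeta:=\frac{1800\,r\epsilon}{\sigma s\delta^3}\le\frac{\delta}{6r},
\]
then, after a permutation of the sources, the output of Algorithm \ref{alg} satisfies
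\[
\max_{j,t}\big|(\widehat\bH-\Lambda^{-1}\bH)_{jt}\big|\le\zeta,\qquad
\max_j\big\|\mat(\widehat{\mathbf W}-\W\Lambda)e_j\big\|_2\le\frac{18r\zeta}{\delta}.
\]
For fixed $d$, the running time is polynomial in the input size and $1/\epsilon$.
\end{theorem}

\begin{proof}
We begin with two consequences of the margin. Note that $\one^TT(v)\le1$ for unit $v$.

First, if a linear map $L$ into a normed space satisfies $\|Lh_t\|\le\eta$ for all $t$, then
\begin{equation}\label{eq:extend}
\|Le_j\|\le3\eta/\delta\qquad\text{for all }j.
\end{equation}
Indeed, $T(v)$ and $T(v)+\delta e_j$ are nonnegative combinations of the $h_t$, with total weights at most $1$ and $2$.

Second, at $v=u_j/\|u_j\|_2$ we have $T_j(v)=0$ and $T_l(v)\ge2\delta$ for $l\ne j$. So for each $j\ne l$, some column of $\bH$ has $j$th entry zero and $l$th entry at least $2\delta$. Writing $\bar H_j$ for row $j$ of $\Lambda^{-1}\bH$, we obtain
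\begin{equation}\label{eq:sep}
2\delta\le\Lambda_{jj}\le1,\qquad\|\bar H_j-\bar H_l\|_\infty\ge2\delta\quad(j\ne l).
\end{equation}

\emph{Step 1: the program is feasible.} Assign each source $j$ to an index $k$ with $\|J_j/\tr J_j-P_k\|\le\epsilon$. Let $f_k^T$ be the sum of $(\tr J_j)e_j^TA^\dagger$ over the sources assigned to $k$, and let $z_k=\|f_k\|_2$. Since $\tr J_j=\|J_j\|\le1$, we have $\sum_kz_k\le r/\sigma$. The second constraint holds because $f_k^TAh_t\ge0$. In the third, the noise in $J(x_t)$, the grid, and the noise in the $f_k^Tx_t$ contribute at most $\epsilon$, $\epsilon$ and $\epsilon\sum_kz_k$, respectively.

From now on, $(f_k,z_k)$ is the computed point. Since $\sigma\le1$, it satisfies $R:=\sum_kz_k\le2r/\sigma$.

\emph{Step 2: pass to the coordinates of $\bH$.} Put $y_k=A^Tf_k+2\epsilon z_k\one$. Then
\begin{equation}\label{eq:g}
y_k^Th_t-(g_k)_t=\epsilon z_k-f_k^T\nu_t\in[0,2\epsilon z_k].
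\end{equation}
In particular, $y_k\in\cone(\bH)^*$ and $|y_k^Th_t-f_k^Tx_t|\le3\epsilon z_k$. Let $E_j=\sum_ky_{kj}P_k-J_j$. The third constraint gives
\[
\Big\|\sum_j\bH_{jt}E_j\Big\|\le\epsilon(2+R)+3\epsilon R+\epsilon\le\frac{10r\epsilon}{\sigma}.
\]
Put $\Delta=30r\epsilon/(\sigma\delta^2)=\zeta\delta s/60$. By \eqref{eq:extend}, $\|E_j\|\le\delta\Delta$. The identity \eqref{eq:trace} now becomes
\begin{equation}\label{eq:noisytrace}
\sum_ky_k^TT(v_k)=\sum_j\tr(B_jE_j)\le\delta\Delta.
\end{equation}

\emph{Step 3: the $y_k$ are close to coordinate rays.} Let $j(k)$ index a smallest coordinate of $T(v_k)$. By (i), all other coordinates are at least $\delta$. Put $\lambda_k=\max(y_{k,j(k)},0)$ and $y_k'=y_k-\lambda_ke_{j(k)}$. The entry of $y_k'$ at $j(k)$ is nonpositive, so $T(v_k)-\delta\,\mathrm{sign}(y'_k)\ge0$. By (ii), this vector lies in $\cone(\bH)$. Pairing it with $y_k$ gives $y_k^TT(v_k)\ge\delta\|y_k'\|_1$. Hence, by \eqref{eq:noisytrace},
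\begin{equation}\label{eq:rays}
\sum_k\|y_k-\lambda_ke_{j(k)}\|_1\le\Delta.
\end{equation}
The entries of $\bH$ lie in $[0,1]$, and $2\epsilon R\le\Delta$. So \eqref{eq:g} and \eqref{eq:rays} yield
\begin{equation}\label{eq:rows}
\sum_k\|g_k-\lambda_k\Lambda_{j(k)j(k)}\bar H_{j(k)}\|_\infty\le2\Delta.
\end{equation}
The $k$th term also bounds $|\omega_k-\lambda_k\Lambda_{j(k)j(k)}|$, since $\|\bar H_j\|_\infty=1$. Therefore
\begin{equation}\label{eq:cost}
\sum_{k:\,\omega_k>0}\omega_k\|g_k/\omega_k-\bar H_{j(k)}\|_\infty\le4\Delta.
\end{equation}

\emph{Step 4: every source receives weight.} Let $K_j=\{k:j(k)=j\}$. Taking the trace of $E_j$ gives $\sum_ky_{kj}\ge s-d\delta\Delta\ge s-\Delta/2$. By \eqref{eq:rays}, $\sum_{k\in K_j}\lambda_k\ge s-3\Delta/2$. Then \eqref{eq:sep} and \eqref{eq:rows} give
\[
\sum_{k\in K_j}\omega_k\ge2\delta s-4\Delta\ge\delta s.
\]

\emph{Step 5: rounding.} From each $K_j$, select the point $g_k/\omega_k$ nearest to $\bar H_j$. By \eqref{eq:cost} and the triangle inequality, this selection has $r$-median cost at most $8\Delta$. The computed cost is thus at most $56\Delta$. Let $\ell_j$ be the distance from $\bar H_j$ to the nearest computed point. Applying the triangle inequality through each point of $K_j$ gives
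\[
\delta s\,\ell_j\le\sum_{k\in K_j}\omega_k\ell_j\le4\Delta+56\Delta.
\]
So $\ell_j\le\zeta<\delta$. By \eqref{eq:sep}, different sources have different nearest points. This proves the bound on $\widehat\bH$.

\emph{Step 6: the sources.} The admissible matrix $\W\Lambda$ has residual at most $\epsilon+r\zeta$ in line 4. Let $F=\mat(\widehat{\mathbf W}-\W\Lambda)$, and let $\chi$ be its largest column norm. Then $\|F\hat h_t\|_2\le3\epsilon+2r\zeta\le3r\zeta$, and so $\|F\Lambda^{-1}h_t\|_2\le3r\zeta+r\zeta\chi$. By \eqref{eq:extend} and $\Lambda_{jj}\le1$,
\[
\chi\le\frac{3}{\delta}(3r\zeta+r\zeta\chi)\le\frac{9r\zeta}{\delta}+\frac\chi2,
\]
which is the second bound.

Finally, both convex programs have polynomial size. Adding $1/N$ to each $z_k$ in Step 1 gives a point of polynomial norm with slack at least $\epsilon/N$ in every constraint. The ellipsoid method \cite{GLS} therefore performs line 1 in polynomial time. Line 4 minimizes a Lipschitz convex function over a product of semidefinite cones, and its minimizers are bounded by Step 6, so the same method applies.
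\end{proof}

\begin{remark}
The algorithm does not need the states, the analyzers, or the values of $\sigma$, $s$ and $\delta$. Slight depolarization is also covered. If each source is within $\epsilon'$ of the corresponding source of a model satisfying the theorem, the difference adds at most $\epsilon'$ to the noise in each pixel.
\end{remark}

For Stokes data, the margin is polynomial in the distance to the threshold of Corollary \ref{cor:two}.

\begin{proposition}\label{prop:margin}
Let $d=2$, let the first band be polarized, and let $\bH$ have purity $\gamma$ with $\Gamma>2$. Put
\[
\beta=1-\frac2\Gamma,\qquad\theta=1-\max_{j\ne l}\frac{|u_j^*u_l|}{\|u_j\|_2\|u_l\|_2},\qquad\gamma_{\min}=\min_j\gamma_j.
\]
Then the QNMF has margin $\delta=\gamma_{\min}\theta^2\beta^2/(8\Gamma)$.
\end{proposition}
\begin{proof}
Choose unit vectors $q_j\perp u_j$. For $j\ne l$ we have $q_jq_j^*+q_lq_l^*\succeq\theta I$. Apply Lemma \ref{lem:scale}(a) to the $q_j$, with $c_j=2\gamma_j/\Gamma\le1-\beta$. Scale the result so that $\sum_j\tau_j=1$, and put $B_j=\tau_jq_jq_j^*$. Then $Z=\sum_jB_j\preceq I$ and $B_j\preceq c_jZ$.

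Let $\lambda$ be the least eigenvalue of $Z$, with unit eigenvector $w$. The equation $\tau_jq_j^*Z^{-1}q_j=c_j$ gives $c_j\lambda\le\tau_j\le c_j$. All indices but at most one satisfy $|q_j^*w|^2\ge\theta/2$, and hence $\tau_j\le2\lambda c_j/\theta$. Summing gives $1\le1-\beta+4\lambda/\theta$, so $\lambda\ge\theta\beta/4$.

For (i), we have $B_j+B_l\succeq(2\gamma_{\min}/\Gamma)\lambda\theta I\succeq2\delta I$. For (ii), note that $T_j(v)\le(1-\beta)\gamma_j\one^TT(v)$ and $\one^TT(v)\ge\lambda$. If $x\ge0$ and $\|x-T(v)\|_\infty\le\delta$, then
\[
\one^Tx-\frac{x_j}{\gamma_j}\ge\beta\lambda-\Big(r+\frac1{\gamma_j}\Big)\delta\ge\frac{\theta\beta^2}{4}-\frac{2\Gamma}{\gamma_{\min}}\delta\ge0.
\]
Thus $x\in\mathcal P_\gamma\subseteq\cone(\bH)$.
\end{proof}

\section{Examples}

The following examples compare the results with separable and minimum-volume unmixing.

\begin{example}[The threshold with one band]
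Let $m=1$, $r=4$ and $\breve w_{1j}=1+p_j$, where the pure unit quaternions $p_j$ form a regular tetrahedron. Take the twelve pixels $\gamma_0e_j+(1-\gamma_0)e_l$, $j\ne l$, with $1/2\le\gamma_0<1$. Every pixel has intensity one and none is pure, so no column-selection method returns a source. For $\gamma_0>1/2$, the QNMF is unique by Proposition \ref{prop:pairs} and Corollary \ref{cor:two}. At $\gamma_0=1/2$, the orthogonally polarized sources $1-p_j$ produce the same data, because $p_1+p_2=-(p_3+p_4)$, and likewise for the other pairs.
\end{example}

\begin{example}[Far from sufficiently scattered]
Let $d=2$ and $r\ge5$. Take any $\W$ with a polarized band and $\rank\mat(\W)=r$, and any analyzers. Cover $\{T(v):\|v\|_2=1\}$ by finitely many open axis-parallel cubes of side $\kappa$ centered on this set, and intersect their closures with $\R^r_+$. Let $\bH$ list the vertices of these boxes, normalized to unit sum. The analyzer condition holds, so Theorem \ref{thm:unique} applies, as does Theorem \ref{thm:alg} for small noise.

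The columns of $\bH$ lie within $O(\kappa)$ of an affine space of dimension at most $3<r-1$. As $\kappa\to0$, the SSC fails and the columns fit in simplices of arbitrarily small volume. The smallest enclosing simplex is then not the true one.
\end{example}

\begin{example}[Three channels]
Let $d=3$ and $r\ge4$, with any three states independent. Let $\cone(\bH)=\mathcal P_\gamma$, where all $\gamma_j$ equal $\gamma_0$ and $3/(2r)<\gamma_0<2/r$. The QNMF is unique by Theorem \ref{thm:threshold}. However, the simplex $\{x:\one^Tx=1,\ x\le\gamma_0\one\}$ encloses the normalized activations, and its volume is $(r\gamma_0-1)^{r-1}<1$ times that of the true simplex.
\end{example}

\section{Conclusion}

We proved that the Stokes constraint in one fully polarized band can identify any number of sources without pure pixels. The purity levels that guarantee this for all intensities are exactly those with sum greater than two, and a matroid inequality gives the corresponding answer for $d$ channels. The same certificate shows that a convex program recovers the factors with error linear in the noise.

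Two questions remain open. For an individual factorization with known $r$, there is a gap between Theorem \ref{thm:unique}, which tests all polarization states, and Proposition \ref{prop:nec}(a), which tests only $r$ of them. Also, Algorithm \ref{alg} has not been tested numerically, and its uniform grid is large. An adaptive grid may reduce its dependence on $1/\epsilon$ to a logarithmic one.

\end{document}
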